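\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tan}{Tan}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dlog}{\partial^{\log}}

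\title{Lipschitz functions and associated gradients: a chain rule along every curve beyond piecewise smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
We give an explicit formula that assigns to every locally Lipschitz function an associated gradient, that is, a single Borel vector field satisfying the classical chain rule almost everywhere along every absolutely continuous curve. The formula averages the gradient over a ball whose radius is log-uniform on $[\eps^2,\eps]$ and takes a cluster point as $\eps\to0$. It needs neither pieces nor strata, and it extends to all separable Banach spaces. In finite dimension, it yields a selection of the Clarke Jacobian of Baire class two, and this class is optimal. It follows that backpropagation, implicit differentiation and the sensitivity equation of an ODE can be made correct almost everywhere for arbitrary Lipschitz primitives. We also determine exactly which laws of the smoothing radius recover the derivative along all curves; in dimension at least two, a deterministic radius never does. Finally, we attach to each Lipschitz function a canonical field of subspaces that replaces the tangent spaces of a stratification. It shows that an associated gradient can be selected in the limiting subdifferential, although it cannot always be selected among the limits of gradients.
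\end{quotation}

\section{Introduction}

\paragraph{Background and objectives.}
To differentiate a program with a nonsmooth primitive $f\colon\R^m\to\R$, one must first decide which vector $G(x)$ to return at each point $x$. Rademacher's theorem suggests a value outside a null set. This is not enough, because earlier layers of the program may send all inputs into that null set. What is needed is the identity
\begin{equation}\label{eq:chain}
\frac{d}{dt}f(v(t))=\ip{G(v(t)),\dot v(t)}\quad\text{for almost all }t,
\end{equation}
for \emph{every} absolutely continuous curve $v$, with $G$ chosen before $v$.

Two constructions of such a field are used in nonsmooth automatic differentiation. For piecewise-$C^1$ functions, Murat and Trombetti \cite{MT} take the gradient of the piece in use. Despr\'es \cite{Despres} calls this an associated gradient. For path differentiable functions, any selection of a conservative field in the sense of Bolte and Pauwels \cite{BP} will do. Traor\'e \cite{Traore} recently proved that the first construction is a special case of the second. He also showed that piecewise smooth functions need not be Whitney stratifiable, so that this calculus does not rest on stratification.

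This comparison leaves open how much larger the scope of associated gradients is. A conservative field must satisfy the chain rule and also have a closed graph. Together, these requirements exclude most Lipschitz functions: the Clarke subdifferential of a generic $1$-Lipschitz function is the unit ball at every point \cite{BW}. An associated gradient is only asked to satisfy \eqref{eq:chain}. We therefore ask three questions. (i)~Which Lipschitz functions have an associated gradient, and can it be computed from $f$ without a representation? (ii)~Which differentiation algorithms does it justify? (iii)~What takes the place of the pieces, or of the strata, when there are none?

\paragraph{Results and related work.}
The answer to (i) is that every locally Lipschitz function has one, and that one formula serves for all of them. Set
\begin{equation}\label{eq:formula}
\nabla^{\eps}f(x)\coloneqq\frac{1}{\log(1/\eps)}\int_{\eps^2}^{\eps}\left(\frac{1}{|B(x,r)|}\int_{B(x,r)}\nabla f(y)\,dy\right)\frac{dr}{r}.
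\end{equation}
Our main result, Theorem~\ref{theo:main}, states that along every curve $v$,
\[
\lim_{\eps\downarrow0}\ip{\nabla^{\eps}f(v(t)),\dot v(t)}=\frac{d}{dt}f(v(t))\quad\text{for almost all }t.
\]
This holds even if $f$ is differentiable at no point of the curve. Hence all cluster points of \eqref{eq:formula} satisfy \eqref{eq:chain}. With a suitable replacement for the uniform measure on the ball, the theorem holds in every separable Banach space. In finite dimension it gives a selection of the Clarke Jacobian of Baire class two (Corollary~\ref{cor:baire}), and class one is impossible in general (Example~\ref{ex:split}).

Section~\ref{sect:application} answers (ii). Theorem~\ref{theo:calculus} removes piecewise smoothness from the Murat--Trombetti formula for Sobolev maps. It also shows that backpropagation, implicit differentiation and differentiation of ODE flows are correct almost everywhere for arbitrary Lipschitz primitives, once their Jacobians are selected as above. Earlier guarantees assume piecewise analyticity \cite{LYRY}, piecewise smoothness \cite{Despres} or path differentiability \cite{BP,BLPS,MarxP}. Theorem~\ref{theo:radii} shows that the average over $r$ in \eqref{eq:formula} cannot be dropped: it gives a necessary and sufficient condition on the law of the radius. We claim no convergence theorem for gradient methods. Indeed, by Example~\ref{ex:split}, the associated gradient flow may have no solution.

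Section~\ref{sect:bundle} answers (iii). We define subspaces $V_f(x)$ such that $f$ is differentiable along $V_f(x)$ at every point, and every curve is almost everywhere tangent to $V_f$ (Theorem~\ref{theo:bundle}). This gives an associated gradient inside the nonconvex limiting subdifferential (Corollary~\ref{cor:limiting}). The set of limits of gradients may contain none (Proposition~\ref{prop:bouligand}).

The closest earlier results come from geometric measure theory. The chain rule of Ambrosio and Dal Maso \cite{ADM} holds for all Lipschitz $f$, but differentiates $f$ along subspaces that depend on the inner map. Leoni and Morini \cite{LM} studied when the classical derivative can be used instead. Alberti and Marchese \cite{AM} differentiate Lipschitz functions along a bundle that depends on a given measure. Chain rules in Banach spaces, based on derivatives along subspaces, are developed in \cite{MalevaP,KM}. Tangent fields that serve all curves at once were introduced by Alberti, Cs\"ornyei and Preiss, who also announced related differentiability theorems \cite{ACP05,ACP10}. David, Eriksson-Bique and Schul \cite{DES} constructed such fields for doubling subsets of Hilbert space. A field of hyperplanes tangent to the graph of $f$ essentially encodes a solution of \eqref{eq:chain}. Thus, in finite dimension, the bare existence of some $G$ should be regarded as implicit in that line of work, and Theorem~\ref{theo:bundle} is close to it. To our knowledge, the convergence of \eqref{eq:formula}, the characterization of the admissible radii, the subdifferential selections and the infinite-dimensional statements are new. Our proofs do not use the results cited in this paragraph.

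We do borrow several ideas. Cluster points of smoothed gradients are the mollifier subgradients of \cite{ENW}. Logarithmic averaging over scales comes from the order-two densities of Bedford and Fisher \cite{BF}, and its analysis through dyadic martingale differences is familiar from local entropy averages \cite{HS}. Section~\ref{sect:bundle} adapts Preiss's principle that moving the base point of a blow-up gives another blow-up \cite{Preiss}; see \cite{David} for a version for Lipschitz functions.

\section{Preliminaries}

Throughout, $X$ is a real separable Banach space with dual $X^*$. The space $\R^m$ carries the Euclidean norm and is identified with its dual.

\subsection{Associated gradients and subdifferentials}

A \emph{curve} is a map $v\colon[0,1]\to X$ of the form $v(t)=v(0)+\int_0^t\dot v$, with $\dot v$ Bochner integrable. In $\R^m$, and in every reflexive space, these are all the absolutely continuous maps. If $f$ is locally Lipschitz, then $f\circ v$ is absolutely continuous. We call $t\in(0,1)$ \emph{regular} if it is a Lebesgue point of $\dot v$ and $f\circ v$ is differentiable at $t$. Almost every $t$ is regular.

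\begin{definition}[Associated gradient]\label{def:assoc}
Let $f\colon X\to\R$ be locally Lipschitz. A locally bounded map $G\colon X\to X^*$ is an \emph{associated gradient} of $f$ if $\ip{G(\cdot),e}$ is Borel for every $e\in X$ and \eqref{eq:chain} holds for every curve $v$.

Likewise, an \emph{associated Jacobian} of a locally Lipschitz map $F$ from an open subset of $\R^m$ to $\R^q$ is a locally bounded Borel matrix field $G$ such that $(F\circ v)'=G(v)\dot v$ a.e., for every curve $v$ in that subset.
\end{definition}

\begin{remark}\label{rmk:ae}
An associated Jacobian equals the classical Jacobian almost everywhere. To see this, apply the definition to segments parallel to the axes and use Fubini's theorem.
\end{remark}

A \emph{conservative field} for $f\colon\R^m\to\R$ is a locally bounded set-valued map $D$ with nonempty values and closed graph such that, for every curve $v$ and almost every $t$, one has $(f\circ v)'(t)=\ip{g,\dot v(t)}$ for all $g\in D(v(t))$. A function that has one is \emph{path differentiable}, and its Clarke subdifferential is then conservative \cite{BP}.

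We write $\partial^c$ for the Clarke subdifferential or Jacobian \cite{Clarke}. The \emph{Michel--Penot subdifferential} \cite{MichelP} $\partial^\diamond f(x)$ consists of those $g\in X^*$ such that, for all $e\in X$,
\[
\ip{g,e}\le f^\diamond(x;e)\coloneqq\sup_{y\in X}\limsup_{\tau\downarrow0}\frac{f(x+\tau y+\tau e)-f(x+\tau y)}{\tau}.
\]
It is contained in $\partial^cf(x)$, and it equals $\{\nabla f(x)\}$ wherever $f$ is G\^ateaux differentiable. On $\R^m$, we write $\partial f$ for the \emph{limiting subdifferential} \cite{RW}. For locally Lipschitz $f$, it has closed graph and nonempty compact values, and $\conv\partial f=\partial^cf$.

\subsection{Smoothing over many scales}

\begin{assumption}[Standing assumption]
We fix a random vector $Z$ in $X$ with $\|Z\|\le1$, and let $\mu_h$ be the law of $Z+h$. We assume that the linear subspace
\[
E\coloneqq\{e\in X:\ \exists\, C_e<\infty\ \ \forall\tau\in\R,\ \ \|\mu_{\tau e}-\mu_0\|_{\mathrm{TV}}\le C_e|\tau|\}
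\]
is dense in $X$. When $X=\R^m$, we take $Z$ uniform on the unit ball, so that $E=\R^m$.
\end{assumption}

Such a vector always exists. Take $Z=\sum_n\xi_ne_n$, where the $e_n$ span a dense subspace, $\sum_n\|e_n\|\le1$, and the $\xi_n$ are independent and uniform on $[-1,1]$. Shifting $\xi_n$ by $\tau$ changes its law by at most $|\tau|$ in total variation norm, so $e_n\in E$.

For $r>0$, put $f_r(x)\coloneqq\E f(x+rZ)$. Lemma~\ref{lem:smooth} below shows that $f_r$ has a G\^ateaux derivative $\nabla f_r$. For a probability measure $\nu$ on $(0,1]$, define the weak$^*$ integral and the number
\[
\nabla^\nu f(x)\coloneqq\int\nabla f_r(x)\,\nu(dr),\qquad
\kappa(\nu)\coloneqq\Big(\sum_{k\ge0}\nu(R_k)^2\Big)^{1/2},
\]
where $R_k\coloneqq(2^{-k-1},2^{-k}]$. Thus $\kappa(\nu)$ is small when $\nu$ is spread over many dyadic scales.

\begin{definition}[Logarithmic subdifferential]
For $\eps\in(0,1)$, let $\nu_\eps$ be the probability measure $dr/(r\log(1/\eps))$ on $[\eps^2,\eps]$, and write $\nabla^\eps f\coloneqq\nabla^{\nu_\eps}f$. We denote by $\dlog f(x)$ the set of weak$^*$ cluster points of $\nabla^\eps f(x)$ as $\eps\downarrow0$.
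\end{definition}

For locally Lipschitz $f$, the vector $\nabla^\eps f(x)$ is defined for all small $\eps$. On $\R^m$ it is given by \eqref{eq:formula}.

\begin{remark}[Localization]\label{rmk:local}
The set $\dlog f(x)$ depends only on the germ of $f$ at $x$, as will the objects of Section~\ref{sect:bundle}. The space $X$ is covered by countably many open balls, on each of which $f$ agrees with a globally Lipschitz function. Every curve splits into finitely many arcs, each lying in one ball, and Borel selections on the balls can be patched together. After rescaling, we may therefore assume in the proofs that $f$ is $1$-Lipschitz on $X$.
\end{remark}

\subsection{Technical results}

\begin{lemma}\label{lem:smooth}
Let $f\colon X\to\R$ be $1$-Lipschitz. Then $f_r$ is $1$-Lipschitz and everywhere G\^ateaux differentiable, $|f_r-f|\le r$, and $(r,x)\mapsto\nabla f_r(x)$ is weak$^*$ continuous. For $e\in E$, the function $\ip{\nabla f_r(\cdot),e}$ is $(C_e/r)$-Lipschitz, and
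\begin{equation}\label{eq:taylor}
|f_r(x+\tau e)-f_r(x)-\tau\ip{\nabla f_r(x),e}|\le C_e\|e\|\tau^2/r.
\end{equation}
\end{lemma}

\begin{proof}
The Lipschitz bound and $|f_r-f|\le r$ are immediate. For $e\in E$ and $\tau\ne0$,
\[
q_\tau(x)\coloneqq\frac{f_r(x+\tau e)-f_r(x)}{\tau}=\frac1\tau\int f(x+rz)\,(\mu_{\tau e/r}-\mu_0)(dz),
\]
so $q_\tau$ is $(C_e/r)$-Lipschitz. On each line parallel to $e$, the functions $q_\tau$ converge almost everywhere as $\tau\to0$. By equicontinuity they converge everywhere. The limit $\partial_ef_r$ is $(C_e/r)$-Lipschitz, and integrating it along the line gives \eqref{eq:taylor} with $\partial_ef_r(x)$ in place of $\ip{\nabla f_r(x),e}$. In particular, the convergence is locally uniform in $(r,x)$, so $\partial_ef_r(x)$ is jointly continuous.

For $e,e'\in E$, these estimates give
\[
f_r(x+\tau e+\tau e')-f_r(x)=\tau\partial_ef_r(x)+\tau\partial_{e'}f_r(x)+O(\tau^2).
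\]
Hence $e\mapsto\partial_ef_r(x)$ is linear on $E$, with norm at most $1$. Let $\nabla f_r(x)\in X^*$ be its extension. Since $f_r$ is $1$-Lipschitz and $E$ is dense, both the differentiability and the continuity pass to all directions.
\end{proof}

Because $f_r$ is Lipschitz and G\^ateaux differentiable, $(f_r\circ v)'=\ip{\nabla f_r(v),\dot v}$ wherever $v$ is differentiable. We also need three standard results.

\begin{fact}\label{fact}
\leavevmode
\begin{enumerate}
\item[(a)] A Borel subset of a product of two Polish spaces whose vertical sections are nonempty and compact contains the graph of a Borel map \cite[Theorem~18.18]{Kechris}.
\item[(b)] The Steiner point $s(K)$ of a nonempty compact convex subset $K$ of a Euclidean space belongs to $K$ and is continuous in $K$ for the Hausdorff distance \cite{Schneider}.
\item[(c)] Let $f\colon\R^m\to\R$ be locally Lipschitz and let $V$ be a subspace. If $f|_{x+V}$ is differentiable at $x$, then its gradient is the orthogonal projection onto $V$ of an element of $\partial f(x)$. This is a special case of \cite[Theorem~10.6]{RW}.
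\end{enumerate}
\end{fact}

\section{Lipschitz functions have associated gradients}\label{sect:main}

At a single scale $r$, the error $\ip{\nabla f_r(v),\dot v}-(f\circ v)'$ need not be small. However, it is nearly constant on time intervals much shorter than $r$, and its mean is nearly zero on intervals much longer than $r$. Errors at distant scales are therefore nearly orthogonal. The next lemma makes this precise.

\begin{lemma}\label{lem:key}
Let $f\colon X\to\R$ be $1$-Lipschitz, let $v$ be a curve, let $e\in E$, and let $M\ge1$ be an integer. There is a Borel function $(r,t)\mapsto d_r(t)$ on $(0,1]\times[0,1)$, bounded by $2\|e\|$, with the following properties.
\begin{enumerate}
\item[(i)] For every probability measure $\nu$ on $(0,1]$,
\[
\Big\|\int d_r\,\nu(dr)\Big\|_{L^2(0,1)}^2\le16M\|e\|^2\kappa(\nu)^2.
\]
\item[(ii)] For every regular $t$,
\[
\limsup_{r\downarrow0}\big|\ip{\nabla f_r(v(t)),\dot v(t)}-(f\circ v)'(t)-d_r(t)\big|\le\delta_{e,M}(t),
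\]
where $\delta_{e,M}(t)\coloneqq2\|\dot v(t)-e\|+2^{1-M}\big(1+C_e\|\dot v(t)\|\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi_j$ be the operator that averages a function over each half-open dyadic interval of length $2^{-j}$. Put $w_r(t)\coloneqq\ip{\nabla f_r(v(t)),e}$. For $r\in R_k$, define
\[
d_r\coloneqq\Pi_{k+M}w_r-\Pi_{k-M}w_r\quad\text{if }k\ge M,\qquad d_r\coloneqq0\quad\text{if }k<M.
\]
This is jointly Borel by Lemma~\ref{lem:smooth}, and $|d_r|\le2\|e\|$.

(i) The $\Pi_j$ are orthogonal projections onto increasing subspaces of $L^2(0,1)$. So $d_r$ and $d_{r'}$ are orthogonal when $r\in R_k$, $r'\in R_{k'}$ and $|k-k'|\ge2M$. With $p_k\coloneqq\nu(R_k)$, the squared norm is therefore at most
\[
4\|e\|^2\sum_{|k-k'|<2M}p_kp_{k'}\le16M\|e\|^2\sum_kp_k^2.
\]

(ii) Let $t$ be regular and let $r\in R_k$ with $k\ge M$. Let $I'\subset I$ be the dyadic intervals containing $t$ of lengths $2^{-k-M}$ and $2^{M-k}$. Both shrink to $t$ as $r\downarrow0$. First,
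\begin{equation}\label{eq:k1}
|\ip{\nabla f_r(v(t)),\dot v(t)}-w_r(t)|\le\|\dot v(t)-e\|.
\end{equation}
Next, Lemma~\ref{lem:smooth} and $r>2^{-k-1}$ give
\begin{equation}\label{eq:k2}
|w_r(t)-\Pi_{k+M}w_r(t)|\le\frac{C_e}{r}\int_{I'}\|\dot v\|\le2^{1-M}C_e\|\dot v(t)\|+o(1).
\end{equation}
Finally,
\[
\Pi_{k-M}w_r(t)=\frac1{|I|}\int_I(f\circ v)'+\frac1{|I|}\int_I\big((f_r-f)\circ v\big)'+\frac1{|I|}\int_I\ip{\nabla f_r(v),e-\dot v}.
\]
The first term tends to $(f\circ v)'(t)$. Since $|f_r-f|\le r$, the second is at most $2r/|I|\le2^{1-M}$ in absolute value. The third is at most $\|\dot v(t)-e\|+o(1)$ in absolute value. Hence
\begin{equation}\label{eq:k3}
|\Pi_{k-M}w_r(t)-(f\circ v)'(t)|\le2^{1-M}+\|\dot v(t)-e\|+o(1).
\end{equation}
Adding \eqref{eq:k1}, \eqref{eq:k2} and \eqref{eq:k3} proves (ii).
\end{proof}

\begin{theorem}[Main result]\label{theo:main}
Let $X$ be a separable Banach space and let $f\colon X\to\R$ be locally Lipschitz.
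\begin{enumerate}
\item[(i)] For every curve $v$ and almost every $t\in[0,1]$,
\[
\lim_{\eps\downarrow0}\ip{\nabla^\eps f(v(t)),\dot v(t)}=\frac{d}{dt}f(v(t)).
\]
For these $t$, one has $\frac{d}{dt}f(v(t))=\ip{g,\dot v(t)}$ for all $g\in\dlog f(v(t))$.
\item[(ii)] For every $x$, the set $\dlog f(x)$ is nonempty and weak$^*$ compact, and
\[
\dlog f(x)\subset\partial^\diamond f(x)\subset\partial^cf(x).
\]
\item[(iii)] Some selection of $\dlog f$ is an associated gradient of $f$. It equals $\nabla f$ at every point of G\^ateaux differentiability.
\end{enumerate}
\end{theorem}

\begin{proof}
By Remark~\ref{rmk:local}, we assume that $f$ is $1$-Lipschitz. There are four steps.

\smallskip\noindent\emph{First step.} Fix a curve $v$, a vector $e\in E$ and an integer $M\ge1$. Let $d_r$ be given by Lemma~\ref{lem:key}. We show that
\begin{equation}\label{eq:slln}
S_T(t)\coloneqq\int d_r(t)\,\nu_{2^{-T}}(dr)\longrightarrow0\quad\text{as }T\to\infty,\text{ for almost every }t.
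\end{equation}
In the variable $s=\log_2(1/r)$, the measure $\nu_{2^{-T}}$ is uniform on $[T,2T]$. It gives mass at most $1/T$ to each $R_k$, so $\kappa(\nu_{2^{-T}})^2\le1/T$. By Lemma~\ref{lem:key}(i), $\sum_{j\ge1}\|S_{j^2}\|_{L^2}^2<\infty$. Thus $S_{j^2}\to0$ almost everywhere. For $j^2\le T\le(j+1)^2$, the uniform laws on $[T,2T]$ and $[j^2,2j^2]$ differ by $O(1/j)$ in total variation. Since $d_r$ is bounded, $|S_T-S_{j^2}|=O(1/j)$ uniformly, and \eqref{eq:slln} follows.

\smallskip\noindent\emph{Second step.} The measure $\nu_\eps$ is carried by $(0,\eps]$. So Lemma~\ref{lem:key}(ii) and \eqref{eq:slln} give, for almost every $t$,
\[
\limsup_{\eps\downarrow0}\big|\ip{\nabla^\eps f(v(t)),\dot v(t)}-(f\circ v)'(t)\big|\le\delta_{e,M}(t).
\]
Outside one null set, this holds for all $M$ and all $e$ in a countable dense subset of $E$. The left-hand side depends on neither $M$ nor $e$. Letting first $M\to\infty$ and then $e\to\dot v(t)$ proves (i).

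\smallskip\noindent\emph{Third step.} The vectors $\nabla^\eps f(x)$ lie in the closed unit ball of $X^*$, which is weak$^*$ compact and metrizable. Hence $\dlog f(x)$ is nonempty and compact. For $e\in E$ and $\theta>0$, estimate \eqref{eq:taylor} with $\tau=\theta r$ gives
\[
\ip{\nabla f_r(x),e}\le\E\left[\frac{f(x+rZ+\theta re)-f(x+rZ)}{\theta r}\right]+C_e\|e\|\theta.
\]
The quotient is bounded by $\|e\|$. Its upper limit as $r\downarrow0$ is at most $f^\diamond(x;e)$, as one sees by taking $y=Z/\theta$. Applying Fatou's lemma and then letting $\theta\downarrow0$, we get $\limsup_{r\downarrow0}\ip{\nabla f_r(x),e}\le f^\diamond(x;e)$. So every $g\in\dlog f(x)$ satisfies $\ip{g,e}\le f^\diamond(x;e)$ on $E$. Both sides are $1$-Lipschitz in $e$, and (ii) follows.

\smallskip\noindent\emph{Fourth step.} Let $\varrho$ be a metric for the weak$^*$ topology on the dual unit ball. Each map $x\mapsto\nabla^\eps f(x)$ is continuous for $\varrho$. The graph of $\dlog f$ is
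\[
\bigcap_{n\ge2}\ \bigcup_{0<\eps<1/n}\{(x,g):\varrho(g,\nabla^\eps f(x))<1/n\},
\]
which is Borel. Fact~\ref{fact}(a) provides a Borel selection, and (i) and (ii) give (iii).
\end{proof}

Recall that a map is of \emph{Baire class one} if it is a pointwise limit of a sequence of continuous maps, and of \emph{Baire class two} if it is a pointwise limit of a sequence of maps of class one.

\begin{corollary}\label{cor:baire}
Every locally Lipschitz map $F\colon\R^m\to\R^q$ has an associated Jacobian $G_F$ of Baire class two such that $G_F(x)\in\partial^cF(x)$ for all $x$, and $G_F(x)=DF(x)$ wherever $F$ is differentiable.
\end{corollary}

\begin{proof}
Let $D^\eps F(x)$ be the matrix obtained from \eqref{eq:formula} with $DF$ in place of $\nabla f$. It is continuous in $(\eps,x)$. Let $C(x)$ be its set of cluster points as $\eps\downarrow0$, and define
\[
G_F(x)\coloneqq s(\conv C(x))=\lim_{n\to\infty}\lim_{k\to\infty}s\big(\conv\{D^\eps F(x):1/k\le\eps\le1/n\}\big).
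\]
The equality holds by Fact~\ref{fact}(b), since the sets converge in Hausdorff distance. The expression under the limits is continuous in $x$, so $G_F$ is of class two.

The map $\partial^cF$ is upper semicontinuous with compact convex values, and it contains $DF$ almost everywhere. Hence $\conv C(x)\subset\partial^cF(x)$. The $i$-th row of $G_F(x)$ lies in the convex hull of the logarithmic subdifferential of the $i$-th component of $F$. The other assertions thus follow from Theorem~\ref{theo:main}.
\end{proof}

\begin{remark}
Suppose that $f\colon\R^m\to\R$ is locally Lipschitz and directionally differentiable at $x$, and let $U$ be uniform on the unit sphere. By the divergence theorem,
\[
\nabla f_r(x)=\frac mr\,\E\big[(f(x+rU)-f(x))U\big]\longrightarrow m\,\E[f'(x;U)U].
\]
So $\dlog f(x)$ is a single vector, namely the mean of the gradient of $f'(x;\cdot)$ over the unit ball. For a piecewise-$C^1$ function, it is the mean of the active gradients weighted by solid angle. Unlike the piecewise gradient, it does not depend on a representation.

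For general $f$, the limit of $\nabla^{1/n}f(x)$ along a fixed free ultrafilter on $\N$ gives a solution of \eqref{eq:chain} that is linear in $f$. We do not claim that this selection is Borel.
\end{remark}

The following example shows that the Baire class in Corollary~\ref{cor:baire} is optimal. It also shows what is lost without a closed graph.

\begin{example}\label{ex:split}
Let $A\subset\R$ be a Borel set such that both $A$ and its complement meet every nonempty open interval in positive measure. Put $f(x)\coloneqq\int_0^x(2\cdot\mathbf 1_A-1)$, and let $G$ be any associated gradient of $f$. By Remark~\ref{rmk:ae}, $G$ takes both values $\pm1$ in every interval. It has no point of continuity, so it is not of Baire class one.

Now let $v$ be an absolutely continuous solution of $\dot v=-G(v)$. Then $f\circ v$ is nonincreasing. If $v$ were not constant, its range would contain an interval with endpoint $v(0)$. The points of that interval are first reached in monotone order, so $f$ would be monotone on it, which is false. Thus $v$ is constant and $G(v(0))=0$. For almost every initial point, the equation has no solution.
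\end{example}

\section{Algorithmic application}\label{sect:application}

In this section all spaces are finite-dimensional, and $G_F$ denotes the field of Corollary~\ref{cor:baire}. It is fixed once for each primitive $F$, regardless of where $F$ is used.

\begin{theorem}[Differentiation with Lipschitz primitives]\label{theo:calculus}
\leavevmode
\begin{enumerate}
\item[(i)] Let $F$ and $H$ be locally Lipschitz, with associated Jacobians $G_1$ and $G_2$. Then $(G_1\circ H)\,G_2$ is an associated Jacobian of $F\circ H$.
\item[(ii)] Let $F\colon\R^m\to\R^q$ be Lipschitz, let $\Omega\subset\R^n$ be open, and let $u\in W^{1,1}_{\mathrm{loc}}(\Omega;\R^m)$. Then $D(F\circ u)=G_F(u)\,Du$ almost everywhere.
\item[(iii)] Let $F\colon\R^m\times\R^q\to\R^q$ be locally Lipschitz with $F(x_0,y_0)=0$. Suppose that the last $q$ columns of every matrix in $\partial^cF(x_0,y_0)$ are linearly independent. Let $y(\cdot)$ be the Lipschitz solution of $F(x,y(x))=0$, $y(x_0)=y_0$, given by Clarke's implicit function theorem \cite[Section~7.1]{Clarke}. Write $G_F(x,y(x))=[A(x)\ B(x)]$. Then $-B^{-1}A$ is an associated Jacobian of $y(\cdot)$ near $x_0$.
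\item[(iv)] Let $F\colon\R^m\to\R^m$ be Lipschitz, with flow $\Phi_s$. Let $Y_s(x)$ solve the sensitivity equation
\[
Y_s(x)=\mathrm{Id}+\int_0^sG_F(\Phi_\sigma(x))\,Y_\sigma(x)\,d\sigma.
\]
Then $Y_s$ is an associated Jacobian of $\Phi_s$ for every $s\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The field is Borel and locally bounded. If $v$ is a curve, so is $H\circ v$. Hence, almost everywhere,
\[
(F\circ H\circ v)'=G_1(H(v))\,(H\circ v)'=G_1(H(v))\,G_2(v)\,\dot v.
\]

(ii) Choose a representative of $u$ that is locally absolutely continuous on almost every line parallel to an axis. The same then holds for $F\circ u$. By Definition~\ref{def:assoc} and Fubini's theorem, $\partial_i(F\circ u)=G_F(u)\,\partial_iu$ almost everywhere. Since $G_F$ is bounded, these partial derivatives are locally integrable, so they are the weak derivatives.

(iii) We have $G_F\in\partial^cF$, and $\partial^cF$ is upper semicontinuous with compact values. So $B(x)$ is invertible, with bounded inverse, for $x$ near $x_0$. For a curve $v$ in this neighborhood, differentiate $F=0$ along the curve $(v,y\circ v)$. This gives $A(v)\dot v+B(v)(y\circ v)'=0$ almost everywhere.

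(iv) Since $G_F$ is bounded and Borel, Picard iteration shows that $Y_s$ is well defined, bounded and Borel. Let $v$ be a curve and put $u(\sigma,t)\coloneqq\Phi_\sigma(v(t))$. Each $u(\sigma,\cdot)$ is a curve. By Fubini's theorem, for almost every $t$, the derivative $\dot v(t)$ exists and
\[
\partial_t(F\circ u)(\sigma,t)=G_F(u(\sigma,t))\,\partial_tu(\sigma,t)\quad\text{for almost every }\sigma\ge0.
\]
Fix such a $t$. The difference quotients of $F\circ u(\sigma,\cdot)$ at $t$ are bounded, locally uniformly in $\sigma$. Apply dominated convergence to $u(s,t)=v(t)+\int_0^sF(u(\sigma,t))\,d\sigma$. We find that $\partial_tu(s,t)$ exists for every $s$ and
\[
\partial_tu(s,t)=\dot v(t)+\int_0^sG_F(u(\sigma,t))\,\partial_tu(\sigma,t)\,d\sigma.
\]
Uniqueness for this linear equation gives $\partial_tu(s,t)=Y_s(v(t))\dot v(t)$.
\end{proof}

\begin{remark}
Consider a finite program built from locally Lipschitz primitives, implicit layers as in (iii) and flows as in (iv). Stacking associated Jacobians gives an associated Jacobian of the stacked map. So, by induction, forward or reverse differentiation with the fields $G_F$ returns an associated Jacobian of the program. By Remark~\ref{rmk:ae}, the output is the true Jacobian for almost every input. This remains so when all intermediate values are points of nondifferentiability of the primitives.
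\end{remark}

Randomized smoothing is usually performed with one radius at a time. We now determine which laws of the radius recover the derivative along curves.

\begin{theorem}[Admissible laws of the radius]\label{theo:radii}
Let $m\ge2$, and let $(\nu_n)$ be probability measures on $(0,1]$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every Lipschitz $f\colon\R^m\to\R$ and every curve $v$, we have $\ip{\nabla^{\nu_n}f(v),\dot v}\to(f\circ v)'$ in $L^1(0,1)$.
\item[(b)] $\kappa(\nu_n)\to0$.
\end{enumerate}
Moreover, there are a Lipschitz function $f$, an affine curve $v$ and a constant $c>0$ such that, for every probability measure $\nu$ on $(0,1]$,
\begin{equation}\label{eq:lower}
\big\|\ip{\nabla^\nu f(v),\dot v}-(f\circ v)'\big\|_{L^2(0,1)}\ge c\,\kappa(\nu).
\end{equation}
\end{theorem}

\begin{proof}
\emph{First step.} Assume (b), and let $f$ be $1$-Lipschitz. Put $\Delta_n\coloneqq\ip{\nabla^{\nu_n}f(v),\dot v}-(f\circ v)'$. Since $\nu_n(R_k)\to0$ for each $k$, the mass of $\nu_n$ concentrates at $0$. The expression in Lemma~\ref{lem:key}(ii) is dominated by the integrable function $2\|\dot v\|+2\|e\|$. So both parts of that lemma, together with Fatou's lemma, give
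\[
\limsup_n\int_S|\Delta_n|\le\int_S\delta_{e,M}
\]
for every measurable $S\subset[0,1]$. As $M\to\infty$, the right-hand side tends to $2\int_S\|\dot v-e\|$. Summing over the level sets of a simple function $w\colon[0,1]\to\R^m$, we get $\limsup_n\|\Delta_n\|_{L^1}\le2\|\dot v-w\|_{L^1}$. This proves (a).

\smallskip\noindent\emph{Second step.} We construct $f$ and $v$. Write $x=(x_1,x')$ and $Z=(Z_1,Z')$. Fix a nonzero smooth function $\chi\colon\R^{m-1}\to[0,1]$ supported in $\{1/4<\|x'\|<1/2\}$. Let $\lambda\coloneqq2^{-J}$, with an integer $J\ge1$ to be chosen, and set
\[
f(x)\coloneqq\sum_{k\ge0}2^{-k}\chi(2^kx')\sin(2^k\lambda x_1),\qquad v(t)\coloneqq(2\pi t/\lambda,0).
\]
The summands have disjoint supports and uniformly bounded gradients. So $f$ is Lipschitz, and $f\circ v=0$. Put $\gamma(\rho)\coloneqq\E[\chi(\rho Z')\cos(\lambda\rho Z_1)]$. There are constants $c,C>0$, independent of $J$, such that
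\begin{equation}\label{eq:gamma}
\gamma=0\text{ on }(0,\tfrac14],\qquad\gamma\ge c\text{ on }[\tfrac12,1],\qquad\gamma\ge0\text{ on }(0,2^J],\qquad|\gamma(\rho)|\le C/\rho.
\end{equation}
The first property follows from the support of $\chi$. For the next two, note that the cosine exceeds $1/2$ when $\rho\le2^J$, and that $\rho\mapsto\E\chi(\rho Z')$ is continuous and positive on $[1/2,1]$. The last holds because $|\gamma(\rho)|\le\mathbb P(|Z_2|\le1/(2\rho))$ and $Z_2$ has a bounded density.

By the symmetry $Z_1\mapsto-Z_1$, we have $f_r(v(t))=\sum_k2^{-k}\gamma(2^kr)\sin(2\pi2^kt)$. By \eqref{eq:gamma}, $\sum_k|\gamma(2^kr)|\le8C$ for all $r$. We may therefore differentiate term by term and integrate against $\nu$:
\begin{equation}\label{eq:fourier}
\ip{\nabla^\nu f(v(t)),\dot v(t)}=2\pi\sum_{k\ge0}b_k\cos(2\pi2^kt),\qquad b_k\coloneqq\int\gamma(2^kr)\,\nu(dr).
\end{equation}

\smallskip\noindent\emph{Third step.} Let $p_k\coloneqq\nu(R_k)$, with $p_k=0$ for $k<0$. If $r\in R_{k-j}$, then $2^kr\in(2^{j-1},2^j]$. So \eqref{eq:gamma} gives
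\[
c\,p_k\le|b_k|+C\sum_{j>J}2^{1-j}p_{k-j}.
\]
Taking $\ell^2$ norms, we get $c\,\kappa(\nu)\le\|b\|_{\ell^2}+2^{1-J}C\kappa(\nu)$. Choose $J$ with $2^{1-J}C\le c/2$. Then the $L^2$ norm of \eqref{eq:fourier} is $\sqrt2\,\pi\|b\|_{\ell^2}\ge c\,\kappa(\nu)$, which is \eqref{eq:lower}. The functions \eqref{eq:fourier} are uniformly bounded, so for them convergence in $L^1$ implies convergence in $L^2$. Hence (a) implies (b).
\end{proof}

\begin{remark}
A deterministic radius has $\kappa=1$, so the error in \eqref{eq:lower} stays above $c$ however small the radius is. Among laws carried by $N$ consecutive sets $R_k$, the least value of $\kappa$ is $N^{-1/2}$, and the log-uniform law attains it.
\end{remark}

\section{Lipschitz continuity and stratification}\label{sect:bundle}

For a Whitney stratifiable function, the chain rule rests on three facts. The function is differentiable along each stratum. Curves are almost everywhere tangent to the strata. Clarke subgradients project onto the gradient along the stratum \cite{BDLS}. Even a piecewise-$C^\infty$ function may have no such stratification \cite[Theorem~5.5]{Traore}. We show that the first two facts survive for every Lipschitz function, and that the third holds for at least one limiting subgradient at each point.

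Let $f\colon X\to\R$ be locally Lipschitz. For $r>0$, $e\in X$ and $\phi\colon X\to\R$, put
\[
T_{x,r}f(h)\coloneqq\frac{f(x+rh)-f(x)}{r},\qquad\sigma_e\phi\coloneqq\phi(e+\cdot)-\phi(e).
\]
Let $\Tan(f,x)$ be the set of pointwise limits of $T_{x,r_i}f$ along sequences $r_i\downarrow0$.

\begin{definition}\label{def:bundle}
We let $V_f(x)$ be the set of $e\in X$ such that
\begin{enumerate}
\item[(a)] the two-sided derivative $\partial_ef(x)\coloneqq\lim_{\tau\to0}(f(x+\tau e)-f(x))/\tau$ exists;
\item[(b)] $\sigma_{\tau e}\phi\in\Tan(f,x)$ for all $\phi\in\Tan(f,x)$ and all $\tau\in\R$.
\end{enumerate}
\end{definition}

If $f$ is directionally differentiable, then $\Tan(f,x)=\{f'(x;\cdot)\}$, and $V_f(x)$ is the lineality space of $f'(x;\cdot)$. In general, only the set of blow-ups is required to be invariant, and its members need not be.

\begin{theorem}\label{theo:bundle}
Let $X$ be a separable Banach space and let $f\colon X\to\R$ be locally Lipschitz.
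\begin{enumerate}
\item[(i)] The graph of $V_f$ is Borel. For every $x$, the set $V_f(x)$ is a closed linear subspace, and $e\mapsto\partial_ef(x)$ is linear on it.
\item[(ii)] For every curve $v$ and almost every $t$,
\[
\dot v(t)\in V_f(v(t))\qquad\text{and}\qquad(f\circ v)'(t)=\partial_{\dot v(t)}f(v(t)).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $f$ is $1$-Lipschitz. Let $\mathcal K$ be the set of $1$-Lipschitz functions on $X$ that vanish at $0$, with the topology of pointwise convergence. It is compact and, since $X$ is separable, metrizable. The maps $(x,r)\mapsto T_{x,r}f$, $(e,\phi)\mapsto\phi(e)$ and $(e,\phi)\mapsto\sigma_e\phi$ are continuous. Let $\mathcal H$ be the compact space of nonempty compact subsets of $\mathcal K$, with the Hausdorff distance. The map
\[
x\mapsto\Tan(f,x)=\lim_{n\to\infty}\lim_{k\to\infty}\{T_{x,r}f:1/k\le r\le1/n\}\in\mathcal H
\]
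is an iterated limit of continuous maps, so it is Borel.

(i) By compactness of $\mathcal K$, the derivative $\partial_ef(x)$ exists and equals $a$ if and only if $\phi(\tau e)=\tau a$ for all $\phi\in\Tan(f,x)$ and all $\tau\in\R$. Thus $e\in V_f(x)$ if and only if $(\Tan(f,x),e)$ belongs to
\[
\mathcal V\coloneqq\{(K,e)\in\mathcal H\times X:\ \sigma_{\tau e}\phi\in K\text{ and }\phi(\tau e)=\tau\psi(e)\text{ for all }\phi,\psi\in K,\ \tau\in\R\}.
\]
The set $\mathcal V$ is closed. So $V_f$ has a Borel graph and closed values. Clearly $V_f(x)$ contains $0$ and is stable under scalar multiplication. Let $e,e'\in V_f(x)$. Since $\sigma_{\tau(e+e')}=\sigma_{\tau e}\sigma_{\tau e'}$, the vector $e+e'$ satisfies (b). For $\phi\in\Tan(f,x)$, we have $\sigma_{\tau e}\phi\in\Tan(f,x)$, and so
\[
\phi(\tau e+\tau e')=\phi(\tau e)+(\sigma_{\tau e}\phi)(\tau e')=\tau\,\partial_ef(x)+\tau\,\partial_{e'}f(x).
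\]
Hence $e+e'$ satisfies (a), and the derivative is additive.

(ii) Let $(U_j)$ be a countable base of open sets of $\mathcal K$. The sets
\[
S_{j,n}\coloneqq\{t\in[0,1]:T_{v(t),r}f\notin U_j\text{ for all }r\in(0,1/n)\}
\]
are closed. Almost every $t$ is regular and is a density point of each $S_{j,n}$ that contains it. Fix such a $t$, and put $x\coloneqq v(t)$ and $e\coloneqq\dot v(t)$. Since $f$ is Lipschitz, (a) holds with $\partial_ef(x)=(f\circ v)'(t)$.

Let $\phi=\lim_iT_{x,r_i}f$ with $r_i\downarrow0$, and let $\tau\in\R$. Then $\sigma_{\tau e}\phi=\lim_iT_{x+\tau r_ie,\,r_i}f$. Suppose that $\sigma_{\tau e}\phi\notin\Tan(f,x)$. Then there are $j$ and $n$ with $\sigma_{\tau e}\phi\in U_j$ and $t\in S_{j,n}$. By density, there are $t_i\in S_{j,n}$ with $t_i=t+\tau r_i+o(r_i)$. Therefore
\[
\sup_{h\in X}\big|T_{v(t_i),r_i}f(h)-T_{x+\tau r_ie,\,r_i}f(h)\big|\le\frac{2\|v(t_i)-x-\tau r_ie\|}{r_i}\longrightarrow0.
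\]
So $T_{v(t_i),r_i}f\in U_j$ for large $i$. This contradicts $t_i\in S_{j,n}$, and (b) follows.
\end{proof}

\begin{corollary}\label{cor:limiting}
Every locally Lipschitz function $f\colon\R^m\to\R$ has an associated gradient $G$ such that $G(x)\in\partial f(x)$ for all $x$.
\end{corollary}

\begin{proof}
Assume that $f$ is $1$-Lipschitz, and keep the notation of the previous proof. Put
\[
\Sigma(x)\coloneqq\{g\in\partial f(x):\ip{g,e}=\partial_ef(x)\text{ for all }e\in V_f(x)\}.
\]
The restriction of $f$ to $x+V_f(x)$ is Lipschitz and G\^ateaux differentiable at $x$, hence differentiable there. By Fact~\ref{fact}(c), the compact set $\Sigma(x)$ is nonempty.

Let $\mathcal B$ be the set of pairs $(K,g)\in\mathcal H\times\R^m$ for which there are $e\in\R^m$ and $\phi\in K$ with $(K,e)\in\mathcal V$ and $\ip{g,e}\ne\phi(e)$. It is a projection of a $\sigma$-compact set, so it is Borel. The graph of $\Sigma$ is
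\[
\{(x,g):g\in\partial f(x),\ (\Tan(f,x),g)\notin\mathcal B\},
\]
which is Borel too. Fact~\ref{fact}(a) gives a Borel selection $G$ of $\Sigma$. It satisfies \eqref{eq:chain} by Theorem~\ref{theo:bundle}(ii).
\end{proof}

For a piecewise smooth function, the whole Clarke subdifferential is conservative \cite[Theorem~3.2]{Traore}. One may then return any limit of nearby gradients at a kink. Our last result shows that this rule cannot be extended to Lipschitz functions.

\begin{proposition}\label{prop:bouligand}
There is a Lipschitz function $f\colon\R^2\to\R$ that vanishes on $\R\times\{0\}$ and satisfies $|\partial_1f|=1$ at every point where it is differentiable. Consequently, if every value of a field $G$ is a limit of gradients of $f$, then \eqref{eq:chain} fails at every time along $v(t)=(t,0)$.
\end{proposition}

\begin{proof}
For $k\in\mathbb Z$, let $a_k(t)\coloneqq\dist(t,2^{-k}\mathbb Z)$. Then $0\le a_k\le2^{-k-1}$ and $a_{k+1}=\min\{a_k,2^{-k-1}-a_k\}$. Set $f(x_1,0)\coloneqq0$ and
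\[
f(x_1,x_2)\coloneqq|x_2|+\min\{a_k(x_1),\,|x_2|-a_k(x_1)\}\quad\text{if }2^{-k-1}\le|x_2|\le2^{-k}.
\]
The minimum equals $a_k$ when $|x_2|=2^{-k}$, and it equals $a_{k+1}$ when $|x_2|=2^{-k-1}$. So $f$ is well defined. It satisfies $|x_2|\le f(x)\le\frac32|x_2|$, and it is $1$-Lipschitz in $x_1$ and $2$-Lipschitz in $x_2$. By the lower bound, $f$ is differentiable at no point of $\R\times\{0\}$. For $x_2\ne0$, the function $f(\cdot,x_2)$ is piecewise affine with slopes $\pm1$. Thus every limit of gradients has first coordinate $\pm1$, whereas $(f\circ v)'=0$.
\end{proof}

\end{document}
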